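# The Long-Run Cost of Overemphasis: Resmax Attains the Minimax Rate for Soft-Greedy Operators with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft-greedy operator rarely retries an action that looks bad, so one misleading reward can be costly. Resmax was proposed to reduce this overemphasis on current estimates. We determine how far any operator can reduce it. We study tabular Q-learning and Expected Sarsa with a constant step size $\alpha$, in horizon-$H$ problems with optimal action-values in $[0,1]$ and reward noise whose $p$-th moment is at most one, $p\ge2$. Every time-invariant operator that sees only the current state's action-values has worst-case long-run regret
$$\Omega\big(\alpha^{\min\{1/2,\ (p-1)/(H+1)\}}\big)\qquad\text{as }\alpha\to0 .$$
Tuned resmax attains this rate, with no dependence on the number of states. In particular, order $\sqrt\alpha$ is achievable exactly when $p\ge (H+3)/2$. Below that threshold, no order-preserving operator improves on the leading constant of resmax by more than a factor $1+O(\log H/H)$. In contrast, the worst-case regret of softmax, and of mellowmax with at least three actions, is bounded away from zero for all temperatures and step sizes.

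## 1 Introduction

Action-value methods commonly explore by passing their estimates through a soft-greedy operator. The operator then also determines how long estimation errors last. An overestimated action is taken often and soon corrected, whereas an underestimated action is avoided and stays underestimated. With a constant step size, new errors keep arriving, so this asymmetry has a permanent cost.

Miahi et al. (2023) proposed *resmax*, whose action probabilities fall off inversely with the gap to the maximal value. They argued that the exponential decay of softmax *overemphasizes* actions that currently look good. They proved that resmax is a non-expansion and keeps positive probability on every action, and they showed experimentally that it escapes misleading rewards. This leaves two questions. How much does overemphasis cost under resmax, and could another operator make it cost less?

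Several lines of work bear on these questions. The persistence of underestimates is known as the *hot stove effect* (Denrell & March, 2001; Denrell, 2007), and has mainly been studied in one-step choice problems. For bandits, Cesa-Bianchi et al. (2017) give lower bounds for softmax, while Abe & Long (1999) and Foster & Rakhlin (2020) analyze the inverse gap weighting behind resmax. Our upper bound for $H=1$, $p=2$ is essentially the argument of Foster & Rakhlin. For MDPs, Dann et al. (2022) bound the sample complexity of $\varepsilon$-greedy with least-squares estimates and bounded returns, and show how distracting rewards slow it down. Nanda & Chen (2025) and Singh et al. (2026) analyze Q-learning under softmax and smoothed $\varepsilon$-greedy behavior. These MDP results concern particular operators. To our knowledge, the best long-run performance over all operators has not been determined.

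In this work, we determine it for episodic tabular problems. The table gives the results under the usual finite-variance assumption ($p=2$), with each operator optimally tuned.

| Operator | Worst-case long-run regret per episode |
|---|---|
| Any operator | $\Omega(\alpha^{1/(H+1)})$ |
| Resmax | $\Theta(\alpha^{1/(H+1)})$ |
| $\varepsilon$-greedy | $\Omega(\alpha^{1/(H+2)})$ |
| Resmax with the gap raised to a power $\nu>1$ | $\Omega(\alpha^{1/(\nu H+1)})$ |
| Mellowmax, at least three actions | at least $1/9$ |
| Softmax | at least $1$ |

**Remark:** These lower bounds do not come from the difficulty of first finding a good policy. In all our constructions, the agent starts at the fixed point of its own Bellman equation. The bounds measure the cost of keeping a good policy under noise, which is why the noise tails determine the exponent. They do not cover exploration schedules, visit counts, or clipped TD errors.

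## 2 Background

We consider undiscounted episodic MDPs with $A\ge2$ actions and finite, disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$. Episodes start at $s_1\in\mathcal S_1$. Taking action $a$ in $s\in\mathcal S_h$ produces $(r,s')\sim P(\cdot\mid s,a)$, where $s'$ is terminal or, if $h<H$, lies in $\mathcal S_{h+1}$. The optimal values are $q^*$ and $v^*$, with $v^*=0$ at termination. For real $p\ge2$, let $\mathcal M_p$ be the class of such MDPs in which every state-action pair satisfies
$$0\le q^*(s,a)\le1,\qquad \mathbb E|r-\mathbb Er|^p\le1 .$$

An *operator* $\pi$ consists of measurable maps $q\mapsto\pi_h(\cdot\mid q)$, one per layer, from $\mathbb R^A$ to distributions over actions. It may be designed with knowledge of $\alpha,H,A$ and $p$. We do not require continuity, shift invariance or non-expansion. An operator is *order-preserving* if $q(a)<q(b)$ implies $\pi_h(a\mid q)\le\pi_h(b\mid q)$. All the named operators in the table are order-preserving.

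Resmax with parameter $\eta>0$ gives each non-greedy action probability
$$\pi_{\rm rm}(a\mid q)=\frac1{A+\eta^{-1}(\max q-q(a))}$$
and divides the remainder equally among the greedy actions. Hence
$$\frac1{\pi_{\rm rm}(a\mid q)}\le A+\frac{\max q-q(a)}\eta\quad\text{for all }a,\qquad \sum_a\pi_{\rm rm}(a\mid q)(\max q-q(a))\le(A-1)\eta .\tag{1}$$

The agent keeps a table $Q$. At step $h$ it samples $a_h\sim\pi_h(\cdot\mid Q(s_h,\cdot))$ and, with $\alpha\in(0,1)$, updates
$$Q(s_h,a_h)\leftarrow(1-\alpha)Q(s_h,a_h)+\alpha\big[r_h+B_{h+1}(Q(s_{h+1},\cdot))\big].$$
The backup is $B_h(q)=\max q$ for Q-learning and $B_h(q)=\sum_a\pi_h(a\mid q)q(a)$ for Expected Sarsa. It is zero at termination. All our results hold for both algorithms.

Let $G_t$ be the return of episode $t$. The *long-run regret* is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[v^*(s_1)-G_t].$$
We write $R_\alpha(\pi)$ for its supremum over $\mathcal M_p$ and over initial tables. The limit in $T$ is always taken with $\alpha$ fixed.

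We may draw an i.i.d. sequence of outcomes for each state-action pair in advance, and use the $n$-th outcome on the $n$-th visit. The following fact handles the random number of visits.

*Property* 2.1. Let $X_1,X_2,\ldots\ge0$ have averages converging to a constant $x$ almost surely and in $L^1$. For any random integers $0\le N_T\le T$,
$$\mathbb E\sum_{n\le N_T}X_n=x\,\mathbb EN_T+o(T).$$

*Proof.* Let $S_n$ be the partial sums. The variable $T^{-1}\max_{n\le T}|S_n-nx|$ tends to zero almost surely. It is bounded by the uniformly integrable sequence $S_T/T+x$, so its expectation also tends to zero. $\square$

## 3 The Cost of Overemphasis

Define
$$\Lambda=\big((A-1)^H\alpha^{p-1}\big)^{\frac1{H+1}},\qquad c_H=\Big(\frac{H^H}{(H+2)^{H+2}}\Big)^{\frac1{H+1}},\qquad C_H=\Big(1+\frac1H\Big)H^{\frac1{H+1}} .$$

**Theorem 3.1.** Fix $H\ge1$, $A\ge2$ and $p\ge2$, and let $\alpha\to0$.

(a) Both $\inf_\pi R_\alpha(\pi)$ and $\inf_\eta R_\alpha(\pi_{\rm rm})$ are $\Theta\big(\alpha^{\min\{1/2,\,(p-1)/(H+1)\}}\big)$, with constants depending only on $H,A,p$.

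(b) If $p<(H+3)/2$, then
$$(c_H-o(1))\Lambda\ \le\ \inf_{\pi\text{ order-preserving}}R_\alpha(\pi)\ \le\ \inf_\eta R_\alpha(\pi_{\rm rm})\ \le\ (C_H+o(1))\Lambda .$$

The ratio $C_H/c_H$ is $1+O(\log H/H)$ and depends on neither $A$ nor $p$.

For intuition, take $A=2$ and suppose an operator guarantees regret $R$. It can then take a clearly inferior-looking action only with probability $O(R)$. A reward outlier of size $1/\alpha$ is allowed to have probability about $\alpha^p$. It shifts an estimate by a constant, and about $1/\alpha$ visits are needed to repair the damage. Meanwhile the error propagates backward, so that each repair visit requires $H$ inferior-looking choices in a row. The fraction of time spent on repair is then about $\alpha^{p-1}R^{-H}$, and this must be $O(R)$.

Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 4 Resmax Recovers from Misleading Rewards

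**Theorem 4.1.** For every $K>1$ there is a constant $C=C(H,A,p,K)$ such that, whenever $\sqrt\alpha\le\eta\le1$,
$$R_\alpha(\pi_{\rm rm})\le H(A-1)\eta+(K+C\eta)\frac{\alpha^{p-1}}{(H\eta)^H}+C\sqrt\alpha .\tag{2}$$

If $p\ge(H+3)/2$, the choice $\eta=\sqrt\alpha$ gives $O(\sqrt\alpha)$. Otherwise $\sqrt\alpha=o(\Lambda)$, and the choice $H(A-1)\eta=H^{1/(H+1)}\Lambda$ gives $(C_H+o(1))\Lambda$, since $K>1$ is arbitrary. These are the upper bounds in Theorem 3.1.

The proof bounds the $k$-th moment of underestimation in one layer using the $(k+1)$-th moment in the next. The rewards need not have that many moments, so we use powers that become linear for large arguments.

### 4.1 Each Layer Costs One Moment

Fix $L\in(1,2)$. Below, $C$ denotes constants that depend only on $H,A,p,L$. Define
$$\Phi_1(u)=u_+,\qquad\Phi_{k+1}(u)=\max_{0\le d\le L}\ (u-d)_+\,(d/k)^k\quad(1\le k\le H).$$
For $k\ge2$, carrying out the maximization gives $\Phi_k(u)=(u/k)^k$ on $[0,Lk/(k-1)]$. Beyond that interval, $\Phi_k$ continues along its tangent line. Thus each $\Phi_k$ is convex, nondecreasing, Lipschitz, and zero on $(-\infty,0]$. Moreover,
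$$\Phi_k(cu)\le c^k\Phi_k(u)\quad(c\ge1),\qquad g\,\Phi_k(d)\le\Phi_{k+1}(d+g)\quad(d\le L,\ g\ge0).\tag{3}$$
The first inequality follows by rescaling $d$ in the definition. The second holds because $\Phi_k(d)=(d/k)^k$ on $[0,L]$.

*Property* 4.2. Let $q\in\mathbb R^A$, $q^*\in[0,1]^A$ and $\theta\ge0$. Put $d=\max q^*-\max q-\theta$ and $u(a)=q^*(a)-q(a)-\theta$. For $k\le H$,
$$\Phi_k(d)\le\sum_a\pi_{\rm rm}(a\mid q)\Big[C\,\Phi_k(u(a))+\eta^{-1}\Phi_{k+1}(u(a))\Big].$$

*Proof.* All terms on the right are nonnegative, so one suitable action suffices.

**Case 1** ($d\le L$): Let $a$ maximize $q^*$, and put $g=\max q-q(a)$. Then $u(a)=d+g$. By (1) and (3),
$$\frac{\Phi_k(d)}{\pi_{\rm rm}(a\mid q)}\le(A+g/\eta)\,\Phi_k(d)\le A\,\Phi_k(u(a))+\eta^{-1}\Phi_{k+1}(u(a)).$$

**Case 2** ($d>L$): A greedy action $b$ has probability at least $1/A$, and $u(b)\ge d-1\ge(1-1/L)d$. By (3), $\Phi_k(d)\le C\,\pi_{\rm rm}(b\mid q)\,\Phi_k(u(b))$. $\square$

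### 4.2 Propagating Errors Through the Table

Set $\kappa=0$ for Q-learning and $\kappa=(A-1)\eta$ for Expected Sarsa. By (1), $B_h(q)\ge\max q-\kappa$.

Let $Q_t$ be the table at the start of episode $t$. Since the layers are disjoint, all decisions and targets in that episode use $Q_t$. Along its trajectory, define
$$D_{t,h}=v^*(s_h)-\max Q_t(s_h,\cdot)-(H-h)\kappa,$$
$$U_{t,h}=q^*(s_h,a_h)-Q_t(s_h,a_h)-(H-h)\kappa .$$
Both are set to zero after termination. Let $d_{h,k}$ and $u_{h,k}$ be the upper limits of the time averages of $\mathbb E\Phi_k(D_{t,h})$ and $\mathbb E\Phi_k(U_{t,h})$. Property 4.2 gives
$$d_{h,k}\le C\,u_{h,k}+\eta^{-1}u_{h,k+1}.\tag{4}$$

The noise at a pair $(s,a)$ is $\xi=q^*(s,a)-r-v^*(s')$. It has mean zero and $\|\xi\|_p\le2$. In layer $H$ it satisfies $\|\xi\|_p\le1$. With independent copies $\xi_j$, let
$$W(s,a)=\sum_{j\ge0}\alpha(1-\alpha)^j\xi_j,\qquad w_{h,k}=\max_{s\in\mathcal S_h,\,a}\mathbb E\,\Phi_k(|W(s,a)|).$$

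*Property* 4.3. We have $u_{H,k}\le w_{H,k}$, and $u_{h,k}\le L^kd_{h+1,k}+Cw_{h,k}$ for $h<H$.

*Proof.* Fix a pair in layer $h$. Let $\xi^{(i)}$ and $D^{(i)}$ be the noise and the value of $D_{t,h+1}$ at its $i$-th visit. At that visit,
$$q^*(s,a)-\text{target}-(H-h)\kappa\le\xi^{(i)}+D^{(i)} .$$
Unrolling the update shows that $U_{t,h}$ at visit $n+1$ is at most $W_n+Y_n+e_0(1-\alpha)^n$. Here $e_0$ is the absolute initial error, and
$$W_n=\sum_{i\le n}\alpha(1-\alpha)^{n-i}\xi^{(i)},\qquad Y_n=\sum_{i\le n}\alpha(1-\alpha)^{n-i}D^{(i)} .$$
Because $\Phi_k$ is Lipschitz, the term involving $e_0$ does not affect time averages.

If $|W_n|\le(L-1)Y_n$, then $W_n+Y_n\le LY_n$. Otherwise $W_n+Y_n\le L|W_n|/(L-1)$. By (3),
$$\Phi_k(W_n+Y_n)\le L^k\Phi_k(Y_n)+C\,\Phi_k(|W_n|).$$
In layer $H$ we have $Y_n=0$, so the left side is at most $\Phi_k(|W_n|)$.

Let $N$ be the number of visits in $T$ episodes. We apply Jensen's inequality and exchange the order of summation, as in the treatment of step-size weights by Jin et al. (2018):
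$$\sum_{n<N}\Phi_k(Y_n)\le\sum_{n<N}\sum_{i\le n}\alpha(1-\alpha)^{n-i}\Phi_k(D^{(i)})\le\sum_{i\le N}\Phi_k(D^{(i)}).$$
Summed over all pairs in the layer, the right side equals $\sum_{t\le T}\Phi_k(D_{t,h+1})$.

Finally, $W_n$ differs by a geometrically decaying integrable term from a stationary ergodic sequence with marginal law $W(s,a)$. The ergodic theorem and Property 2.1 give
$$\mathbb E\sum_{n<N}\Phi_k(|W_n|)\le w_{h,k}\,\mathbb EN+o(T).$$
The visit counts within a layer sum to at most $T$, which completes the proof. $\square$

We also need a bound on the averaged noise. It is proved in Appendix A.

*Property* 4.4. We have $\mathbb E|W|\le C\sqrt\alpha$, and for $2\le k\le H+1$,
$$\mathbb E\,\Phi_k(|W|)\le\frac{L^{2k+1}\,\mathbb E|\xi|^p}{(k-1)^{k-1}}\,\alpha^{p-1}+C\alpha^{k/2}.$$

*Proof of Theorem 4.1.* We first relate regret to $d_{1,1}$. Write $B_{t,h}=B_h(Q_t(s_h,\cdot))$, and let $\Sigma_t$ be the sum of all entries of $Q_t$. Adding the TD errors of episode $t$ gives
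$$G_t=B_{t,1}-\sum_h\big(B_{t,h}-Q_t(s_h,a_h)\big)+(\Sigma_{t+1}-\Sigma_t)/\alpha .$$
Each summand has expectation at most $(A-1)\eta-\kappa$. Also, $v^*(s_1)-B_{t,1}\le D_{t,1}+H\kappa$.

The last term telescopes. Every table entry is bounded in absolute value by $\|Q_1\|_\infty$ plus $H$ times the largest absolute reward seen so far. Finite second moments therefore give $\mathbb E|\Sigma_T|=O(\sqrt T)$. It follows that the long-run regret is at most $H(A-1)\eta+d_{1,1}$.

Now apply (4) and Property 4.3 alternately, starting from $d_{1,1}$. Each increase in $k$ contributes a factor $1/\eta$. The index $k=H+1$ occurs only in layer $H$, and only if $k$ increased in every layer. Consequently,
$$d_{1,1}\le L^{H^2}\eta^{-H}w_{H,H+1}+C\sum_{k=1}^H\eta^{1-k}\max_hw_{h,k}.$$
Substitute Property 4.4. Since $\sqrt\alpha\le\eta\le1$, we have $\eta^{1-k}\alpha^{k/2}\le\sqrt\alpha$, and hence
$$d_{1,1}\le L^{H^2+2H+3}\frac{\alpha^{p-1}}{(H\eta)^H}+C\alpha^{p-1}\eta^{1-H}+C\sqrt\alpha .$$
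Choosing $L$ close enough to $1$ proves (2). $\square$

## 5 No Operator Has a Better Rate

Fix an operator $\pi$ and write $R=R_\alpha(\pi)$. We first show that small regret limits how much $\pi$ can explore. We then construct environments in which that limit is costly.

### 5.1 An Exploration Budget

Let $\ell_h(q)=\sum_a\pi_h(a\mid q)(\max q-q(a))$.

*Property* 5.1. (i) For every $h$ and $q\in[0,1]^A$, we have $\ell_h(q)\le R$. (ii) If $q_1,\dots,q_H\in[0,1-HR]^A$, then $\sum_h\ell_h(q_h)\le R$.

*Proof.* Given vectors $q_1,\dots,q_j$, take a line of states $s_1,\dots,s_j$. For $i<j$, action $a$ in $s_i$ leads to $s_{i+1}$ and pays $q_i(a)-B_{i+1}(q_{i+1})$. In $s_j$ it terminates and pays $q_j(a)$.

The table $Q(s_i,\cdot)=q_i$ never changes, and
$$q^*(s_i,a)=q_i(a)+\sum_{i<i'\le j}\big(\max q_{i'}-B_{i'}(q_{i'})\big).$$
The true and estimated gaps thus agree, so the expected regret of every episode is $\sum_i\ell_i(q_i)$. Each term of the displayed sum lies in $[0,\ell_{i'}(q_{i'})]$.

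For (i), take $j=h$, $q_h=q$, and $q_i=0$ for $i<h$. This MDP lies in $\mathcal M_p$. For (ii), take $j=H$. Membership in $\mathcal M_p$ then follows from (i). $\square$

*Property* 5.2. Every operator has $R\ge\sqrt\alpha/200$.

*Proof.* Let $\sigma^2=\alpha/(4(2-\alpha))$ and $\Delta=\sigma/5$. Consider a one-step MDP in which action 1 pays $0$ or $1$ with equal probability and all other actions pay $1/2-\Delta$. Initialize the table at the true means. Let $P_T$ be the expected number of uses of action 1 in $T$ episodes. Then $\liminf P_T/T\ge1-R/\Delta$.

After $n$ uses, the error in action 1's estimate is within $(1-\alpha)^n$ of a stationary ergodic sequence $Z_n$. Each $Z_n$ is a Rademacher sum with variance $\sigma^2$ and fourth moment at most $3\sigma^4$. Symmetry and the Paley–Zygmund inequality give $\Pr(Z_n\le-\sigma/2)\ge3/32$.

By Property 2.1, at least $3P_T/32-o(T)$ uses, in expectation, therefore occur while action 1 has estimated gap at least $\Delta$. By Property 5.1(i), its probability in such an episode is at most $R/\Delta$. Thus $\frac3{32}(1-R/\Delta)\le R/\Delta$, which gives $R\ge3\Delta/35\ge\sqrt\alpha/200$. $\square$

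### 5.2 A Hard Recovery Environment

For $J\ge1$ and $0<\rho\le1/2$, a *$(J,\rho)$-risky reward* equals $1-J$ with probability $\rho$, and $1+J\rho/(1-\rho)$ otherwise. We call the first outcome a *crash* and the second *ordinary*. The mean is $1$. Since $p\ge2$, the $p$-th absolute central moment is at most $J^p\rho/(1-\rho)$.

Put $\delta=1/(H+2)$ and $v_h=1-h\delta$, so that $v_{H+1}=\delta$. Fix $\zeta\in(0,\delta)$. The *Staircase* MDP has states $s_1,\dots,s_H$, with the following actions in $s_h$.

- Action 2 terminates with reward $v_h$.
- Actions $3,\dots,A$, if there are any, terminate with reward $v_{h+1}+\zeta$.
- For $h<H$, action 1 moves to $s_{h+1}$ with reward zero. In $s_H$, it terminates with a $(1/\alpha,\rho)$-risky reward. We call taking this last action a *pull*.

All optimal action-values lie in $[0,1]$, and $v^*(s_1)=1$. Let $P_T$ be the expected number of pulls in $T$ episodes, and let $f=\limsup_T(1-P_T/T)$. An episode without a pull earns at most $1-\delta$, so the long-run regret is at least $\delta f$.

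Initialize the table at the algorithm's Bellman fixed point. Only the entries $z_h=Q(s_h,1)$ ever change. Call layer $h$ *blocked* if $0\le z_h<v_{h+1}+\zeta$. In a blocked layer, action 1 looks strictly worst and the backup lies in $[0,v_h]$.

*Property* 5.3. Let $\alpha\to0$ with $\rho\log(1/\rho)=o(\alpha)$. Suppose that action 1 has probability at most $b_h$ whenever layer $h$ is blocked, where $\max_hb_h\to0$. Then
$$f\prod_{h=1}^Hb_h\ \ge\ (1-o(1))\,(1-f)\,\frac{\delta\rho}{\alpha}.\tag{5}$$

*Proof.* The ordinary reward is $1+x$, where $x=\rho/(\alpha(1-\rho))\to0$. For small $\alpha$, every $z_h$ stays in $[-1/\alpha,2]$, and $z_H\le1+x$.

**Step 1** (earlier crashes are forgotten): After $O(\alpha^{-1}\log(1/\rho))$ consecutive ordinary pulls, $z_H\ge1$. This remains true until the next crash.

Suppose $z_{h+1}$ stays above a constant $c\in(0,\delta]$. Then every entry at $s_{h+1}$ is at least $c$, and so is every target for $z_h$. Hence $z_h$ stays above $c/2$ after $O(\alpha^{-1}\log(1/\alpha))$ updates. Every episode containing a pull updates all of $z_1,\dots,z_H$.

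By backward induction, there is an integer $M=O(\alpha^{-1}\log(1/\rho))$ with the following property. After $M$ consecutive ordinary pulls, and until the next crash, $z_H\in[1,1+x]$ and all $z_h\ge0$.

**Step 2** (a crash blocks the last layer): A crash at such a time replaces $z_H$ by $(1-\alpha)(z_H-1)\in[0,x]$. Each later ordinary pull raises it by at most $\alpha(1+x)$. Set
$$n=\Big\lfloor\frac{\delta-x}{\alpha(1+x)}\Big\rfloor=(1-o(1))\frac\delta\alpha .$$
Call an episode *cold* if the sequence of pulls before it ends with $M$ ordinary outcomes, then a crash, then fewer than $n$ ordinary outcomes. Whether an episode is cold is known at its start. Cold episodes form consecutive runs, with at most one run per crash. At the start of every cold episode, layer $H$ is blocked and all table entries are nonnegative.

The outcomes of pulls are i.i.d. By Property 2.1, the expected number of pulls made in cold episodes is $\mu P_T+o(T)$, where
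$$\mu=\sum_{j=0}^{n-1}\rho(1-\rho)^{M+j}=(1-o(1))\frac{\delta\rho}\alpha .$$
The last equality uses $\rho(M+n)\to0$.

**Step 3** (blocking spreads backward): Call a cold episode *$h$-cold* if layers $h,\dots,H$ are blocked at its start. While layer $h+1$ is blocked, all targets for $z_h$ lie in $[0,v_{h+1}]$. By backward induction, once an episode is $h$-cold, the rest of its run is also $h$-cold. Furthermore, $m=\lceil\alpha^{-1}\log(2/\zeta)\rceil$ updates with such targets suffice to block layer $h$.

Among the first $T$ episodes, let $Y_h$ be the expected number of $h$-cold episodes that reach $s_h$. Let $X_h$ be the expected number of these that take action 1 there. The expected number of crashes is $\rho P_T$. Therefore
$$X_h\le b_hY_h,\qquad Y_{h+1}\le X_h+m\rho P_T,\qquad(1-b_1)Y_1\le T-P_T .$$
The middle inequality holds because, in each run, all but the first $m$ of the episodes counted by $Y_{h+1}$ are also counted by $X_h$. The last holds because an episode that declines action 1 in $s_1$ contains no pull.

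Chaining these inequalities gives
$$\mu P_T+o(T)=X_H\le\frac{\prod_hb_h}{1-b_1}\,(T-P_T)+b_HHm\rho P_T .$$
Since $m=O(1/\alpha)$ and $b_H\to0$, we have $b_HHm\rho=o(\mu)$. Divide by $T$ and pass to a subsequence along which $1-P_T/T\to f$. This yields (5). $\square$

### 5.3 Proof of the Lower Bounds in Theorem 3.1

Take $\rho=\alpha^p/(1+\alpha^p)$, so that Staircase lies in $\mathcal M_p$. Consider any sequence of step sizes tending to zero, with an operator for each. We may assume $R\le\Lambda$, since otherwise the bounds in terms of $\Lambda$ already hold. Then $R\to0$ and $f\le R/\delta\to0$.

Let $\lambda_h$ be the supremum of $\ell_h$ over the blocked action-value vectors of layer $h$. These vectors lie in $[0,1-\delta]^A$. For small $\alpha$, Property 5.1(ii) therefore gives $\sum_h\lambda_h\le R$.

In a blocked vector, all $A-1$ non-greedy actions have gap at least $\delta-\zeta$. If $\pi$ is order-preserving, none of them is less probable than action 1. We may then take
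$$b_h=\frac{\lambda_h}{(A-1)(\delta-\zeta)} .$$
Equation (5) and the AM–GM inequality give
$$(1-o(1))\,\delta\alpha^{p-1}\le\frac R\delta\left(\frac R{H(A-1)(\delta-\zeta)}\right)^H .$$
Letting $\alpha\to0$ and then $\zeta\to0$, we obtain
$$\liminf\,(R/\Lambda)^{H+1}\ge H^H\delta^{H+2}=c_H^{H+1}.$$
This is the lower bound in (b).

For an arbitrary operator, take $b_h=\lambda_h/(\delta-\zeta)$ instead. The same calculation gives $R=\Omega(\alpha^{(p-1)/(H+1)})$. Together with Property 5.2, this is the lower bound in (a). $\square$

## 6 Do Other Operators Attain the Rate?

We now compare resmax with the baselines of Miahi et al. (2023). We also include their generalized resmax, in which the gap is raised to a power $\nu$.

The softmax policy is proportional to $e^{q(a)/\tau}$. The mellowmax policy (Asadi & Littman, 2017) is proportional to $e^{\beta q(a)}$, where $\beta$ is chosen so that its expected action-value equals
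$${\rm mm}_\omega(q)=\omega\log\Big(\frac1A\sum_ae^{q(a)/\omega}\Big).$$

**Theorem 6.1.** Fix $H\ge1$, $A\ge2$ and $p\ge2$. The following bounds hold uniformly over the exploration parameters.

(a) Softmax has $R_\alpha\ge1$ for every $\alpha$.

(b) If $A\ge3$, mellowmax has $R_\alpha\ge1/9$ for every $\alpha$.

(c) As $\alpha\to0$, $\varepsilon$-greedy has $R_\alpha=\Omega(\alpha^{(p-1)/(H+p)})$.

(d) As $\alpha\to0$, generalized resmax with a fixed power $\nu>1$ has $R_\alpha=\Omega(\alpha^{(p-1)/(\nu H+1)})$.

*Proof.* For (a) and (b), use a one-step MDP initialized at its true means. Action 1 has a $(J,\rho)$-risky reward with $\rho=1/(1+J^p)$ and $J>2/\alpha$. The other rewards are deterministic. After a crash, action 1's estimate is at most $2-\alpha J<0$.

Suppose that action 1 has probability at most $e^{cq(1)}$ whenever $q(1)<0$, for some $c>0$ independent of $J$. Let $P_T$ be its expected number of uses. Counting the first use after each crash gives $\rho P_T-1\le Te^{c(2-\alpha J)}$. Its long-run frequency is therefore at most $(1+J^p)e^{c(2-\alpha J)}$, which tends to zero as $J\to\infty$.

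(a) Let all other actions pay zero. The supposition holds with $c=1/\tau$, so the regret tends to $1$.

(b) Put $\omega_0=1/(8\log A)$. If $\omega\le\omega_0$, let action 2 pay $1/2$ and actions $3,\dots,A$ pay zero. Then ${\rm mm}_\omega(q)\ge1/2-\omega\log A\ge3/8$. When $q(1)<0$, this forces $\pi(2\mid q)\ge3/4$. Hence $e^{\beta/2}=\pi(2\mid q)/\pi(3\mid q)\ge3$, and $\pi(1\mid q)\le e^{\beta q(1)}\le9^{q(1)}$. The supposition holds, so $R_\alpha\ge1/2$.

If $\omega>\omega_0$, use the deterministic rewards $(1,0,\dots,0)$ instead. By the power mean inequality, ${\rm mm}_\omega$ is nonincreasing in $\omega$. Thus
$$R_\alpha\ge1-{\rm mm}_{\omega_0}(1,0,\dots,0)=\frac{\log A-\log(1+(A-1)A^{-8})}{8\log A}\ge\frac19 .$$

(c) Put $\Delta=\alpha^{(p-1)/(H+p)}$. Property 5.1(i) gives $R_\alpha\ge\varepsilon/2$, so we may assume $\varepsilon\le\Delta$. Apply Property 5.3 with $\zeta=\delta/2$, $b_h=\Delta$ and $\rho/(1-\rho)=(\alpha/\Delta)^p=\alpha\Delta^H$. It gives $f\ge(1-o(1))\delta(1-f)$, so $f$ is bounded away from zero.

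Now multiply all rewards and initial estimates by $\Delta$. This leaves the behavior of $\varepsilon$-greedy unchanged. The rescaled MDP lies in $\mathcal M_p$ and has regret at least $\Delta\delta f$.

(d) We may assume $R_\alpha\to0$. Apply Property 5.1(i) to $(g,0,\dots,0)$ with $g=\min\{1,\eta^{1/\nu}\}$. It gives $R_\alpha\ge g/3$, and so $\eta=O(R_\alpha^\nu)$. In the MDP of Section 5.3 with $\zeta=\delta/2$, we may take $b_h=\eta(2/\delta)^\nu$. Equation (5) and $f\le R_\alpha/\delta$ then give $\alpha^{p-1}=O(R_\alpha^{\nu H+1})$. $\square$

Part (b) separates resmax from mellowmax statistically, although both are non-expansions and they performed similarly in most experiments of Miahi et al. Part (d) complements their finding that powers above one destroy the non-expansion property. When $p<(H+3)/2$, such powers also lose the optimal rate, even under Q-learning, where the operator is not used in the backup.

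## 7 Conclusion

Within the class $\mathcal M_p$, no time-invariant soft-greedy operator improves on the long-run rate of resmax. That rate deteriorates with the horizon, and each additional step requires another half moment of the reward noise to retain order $\sqrt\alpha$. Below this threshold, resmax is also close to optimal in its leading constant among order-preserving operators.

The results have limits. For $p\ge(H+3)/2$, our bounds match in $\alpha$, but we have not determined the best dependence on $H$ and $A$. The hard environments depend on the step size, and the separations in Section 6 use rare, large rewards. They do not establish the same ordering for uniformly bounded rewards. Finally, the analysis is tabular and does not bound the time needed to reach long-run behavior.

## A Moments of the Averaged Noise

Property 4.4 is an inequality in the style of Rosenthal (1970). We prove it directly because Theorem 3.1(b) needs the constant in its first term.

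*Proof of Property 4.4.* We have $\mathbb EW^2=\alpha\,\mathbb E\xi^2/(2-\alpha)\le4\alpha$, which proves the bound on $\mathbb E|W|$.

For $k\ge2$, write $\varphi(x)=\Phi_k(|x|)$ and $\psi(x)=\min\{|x|,1\}$, with the convention $\psi^0=1$. The explicit form of $\Phi_k$ shows that $\varphi'$ is Lipschitz and that
$$\varphi\ge(\psi/k)^k,\qquad|\varphi'|\le C\psi^{k-1},\qquad0\le\varphi''\le C\psi^{k-2}\ \text{ a.e.}$$
We claim that, for all real $x$ and $y$,
$$\varphi(x+y)\le\varphi(x)+\varphi'(x)y+L^k\varphi(y)+C\psi(x)^{k-2}y^2 .\tag{6}$$

**Case 1** ($|x|\le(L-1)|y|$): By (3), $\varphi(x+y)\le L^k\varphi(y)$. Also $|\varphi'(x)y|\le C\psi(x)^{k-2}y^2$ and $\varphi(x)\ge0$, so (6) holds.

**Case 2** ($|x|>(L-1)|y|$): On the segment from $x$ to $x+y$ we have $\psi\le C\psi(x)$. Taylor's formula gives (6).

Apply (6) with $x=(1-\alpha)W$ and $y=\alpha\xi$, where $\xi$ is independent of $W$. Then $x+y$ has the same law as $W$, and the linear term has mean zero. Convexity gives $\varphi(x)\le(1-\alpha)\varphi(W)$. Taking expectations and rearranging,
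$$\mathbb E\varphi(W)\le L^k\alpha^{-1}\mathbb E\varphi(\alpha\xi)+C\alpha\,\mathbb E\psi(W)^{k-2}.$$
The last term is at most $(1-1/L)\,\mathbb E\varphi(W)+C\alpha^{k/2}$. This is immediate for $k=2$, and follows from Young's inequality and $\varphi\ge(\psi/k)^k$ for $k>2$. Hence
$$\mathbb E\varphi(W)\le L^{k+1}\alpha^{-1}\mathbb E\varphi(\alpha\xi)+C\alpha^{k/2}.$$

If $k\le p$, then $\varphi(y)\le|y|^k$, and the first term is at most $C\alpha^{k-1}\le C\alpha^{k/2}$.

If $k>p$, note that $(u-d)\,d^{k-1}\le L^ku^p$ whenever $0\le d\le\min\{u,L\}$. The definition of $\Phi_k$ then gives $\varphi(y)\le L^k(k-1)^{1-k}|y|^p$. Substituting this into the first term completes the proof. $\square$
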